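# Combinatorial Optimal Control of Elliptic PDEs with Localized Sources: Approximability in the Plane and Hardness in Space

Claude

*Autonomous unpublished manuscript*

**Abstract** A basic task in mixed-integer optimal control is to switch on a cheapest set of sources such that the solution of an elliptic PDE stays above a given function. The approximation ratios supplied by general covering theory grow with the number of points at which the state is constrained. We show that this dependence disappears in two space dimensions. We assume a non-decreasing convex nonlinearity, binary controls with positive costs and no side constraints, and non-negative sources that are localized in the sense of a Harnack condition with constant $H$. For linear PDEs, a randomized algorithm using polynomially many PDE solves finds a feasible control within a factor $O(H^2)$ of the optimum. For semilinear PDEs, the factor is $O(H^2\log(2/\varepsilon))$ if the state constraint may be missed by a relative tolerance $\varepsilon$. It is $O(H^2\log(2\kappa))$ without tolerance, where $\kappa$ measures the curvature of the solution operator. The hidden constants are absolute. The proof splits the semilinear state into shares of the individual sources, by means of serial cost sharing, and shows that these shares define planar graphs. In three dimensions, the problem contains set cover already for the Poisson equation with bounded $H$.

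## 1 Introduction

Many control problems for diffusion processes involve static on/off decisions, such as the choice of the heating elements that keep a workpiece above a required temperature. Buchheim, Kuhlmann, and Meyer [4] introduced a general model for such problems. For binary controls without side constraints, it reads

$$
\left.\begin{array}{lll}
\min & c^\top u & \\
\text{s.t.} & y(x)\ge y_{\min}(x) & \text{for all } x\in X\\
& Ay+g(y)=\sum_{i=1}^n u_i\psi_i & \\
\text{and} & u\in\{0,1\}^n . &
\end{array}\right\}\qquad\text{(COCP)}
$$

Here $A$ is a linear elliptic operator on a domain $\Omega\subset\mathbb R^d$, the nonlinearity $g$ is non-decreasing and convex, and the form functions $\psi_i$ are non-negative. Both $g$ and the $\psi_i$ may also act on the boundary. The set $X\subseteq\overline\Omega$ is arbitrary.

It is shown in [4] that the state at each point is a concave and submodular function of $u$. This yields an exact outer approximation algorithm, whose number of iterations is bounded by $2^n$. We ask what can be guaranteed with polynomial effort, and how far a cutting plane relaxation can be from the integer optimum.

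The rounding methods of mixed-integer optimal control do not answer this question. Their errors vanish when the control grid is refined [15,17], whereas the sources in (COCP) are fixed and may differ arbitrarily in strength. Lattice structure of elliptic problems has also been exploited in robust optimization [19], where it leads to submodular minimization rather than covering.

From the discrete side, (COCP) is a covering problem with one submodular constraint for each point of $X$. A single constraint can be treated greedily [23]. For linear constraints, the ratio $O(\log|X|)$ is known [16]. For submodular constraints, Chekuri et al. [8] reach a fraction $1-1/e-\varepsilon$ of every demand with cost ratio $O(\varepsilon^{-1}\log|X|)$. Bajpai, Chekuri, and Kulkarni [2] remove the logarithm when $|X|$ is a fixed constant. These results deteriorate under mesh refinement and give no bound for a continuum of state constraints.

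Constant ratios are known for weighted set cover problems with planar structure. They rest on the quasi-uniform sampling of Varadarajan [22] and Chan et al. [7], which Browne and Chang [3] recently applied to metric balls in planar graphs. Problem (COCP) comes with no such set system: every source contributes at every point, by an amount that depends on the point, and the contributions interact through $g$.

### 1.1 Contribution

We prove that, in the plane, the whole continuum of state constraints can be handled at a cost ratio that does not depend on $X$ or $n$. The sources must be localized, which is quantified by a constant $H$ (Assumption 1). For sources of regular shape, $H$ depends only on the data near each source. Elsewhere, the domain, the coefficients, and the strength of the nonlinearity do not affect it.

With polynomially many PDE solves, our randomized algorithm achieves the following ratios (Theorem 3).

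| PDE in the plane | state constraint | cost ratio |
|---|---|---|
| linear | exact | $O(H^2)$ |
| semilinear | relative tolerance $\varepsilon$ | $O(H^2\log(2/\varepsilon))$ |
| semilinear, finite curvature $\kappa$ | exact | $O(H^2\log(2\kappa))$ |

The ratios hold relative to a cutting plane relaxation, so the first and third also bound its integrality gap. To our knowledge, even the linear case is new. The restriction on the dimension is necessary. For the Poisson equation on polyhedral domains in $\mathbb R^3$, with bounded $H$, the same relaxation can have a gap of $n/4$, and a ratio of $o(\log|X|)$ is NP-hard to achieve (Theorem 4).

The analysis rests on two properties of the solution operator that go beyond concavity and submodularity. First, in every dimension, the states of all subsets of a set of sources are controlled from both sides by additive shares, and these shares solve a common PDE (Theorem 1). Second, for $d=2$, the pairs of shares that dominate all others at some point form a planar graph (Theorem 2).

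### 1.2 Outline

Section 2 collects the assumptions. We construct the shares in Section 3 and prove planarity in Section 4. Section 5 derives a sampling result, on which the algorithm of Section 6 is based. Section 7 treats three dimensions.

## 2 Standing Assumptions and Known Results

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain whose boundary is split into $\Gamma_D$ and $\Gamma_N$. Set $V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_D\}$. To treat volume and boundary terms together, let $\nu$ be the sum of the Lebesgue measure on $\Omega$ and the surface measure on $\Gamma_N$. Functions in $L^2(\nu)$ act on $V$ by integration, and

$$
\langle Ay,v\rangle=\int_\Omega\big(\mathbf a\nabla y\cdot\nabla v+(\beta\cdot\nabla y)\,v\big)\,\mathrm dx+\int a_0\,y\,v\,\mathrm d\nu .
$$

Equations and inequalities involving $A$ are understood in $V^*$. We identify binary controls with subsets of $N=\{1,\dots,n\}$ and write $c(U)=\sum_{i\in U}c_i$, $\psi(U)=\sum_{i\in U}\psi_i$, and so on. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line. We assume the following.

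(a) The coefficients $\mathbf a,\beta,a_0$ are bounded and measurable, $\mathbf a$ is uniformly positive definite, and $\langle Av,v\rangle\ge\alpha\|v\|_V^2$ for some $\alpha>0$.

(b) For every $\psi\in L^\infty(\nu)$, the function $A^{-1}\psi$ is continuous on $\overline\Omega$. This is a mild condition on the boundary parts; see [14].

(c) The function $g(x,y)$ is measurable in $x$, and continuously differentiable and non-decreasing in $y$. Both $g$ and its derivative $g'$ are bounded for bounded $y$.

(d) The $\psi_i\in L^\infty(\nu)$ are non-negative, and the $c_i$ are positive integers.

Then $Ay+g(y)=\psi(U)$ has a unique bounded solution $S(U)\in V$; cf. [4, Prop. 1]. It is continuous by (b) and increases with $U$ by the weak maximum principle. We further require:

(e) The function $g(x,\cdot)$ is convex on $[S(\emptyset)(x),S(N)(x)]$, and $y_{\min}\le S(N)$ on $X$.

Put $\bar q(x)=g'(x,S(N)(x))$. We call $h$ *admissible* if $h(x,s)=\int_0^sq(x,\sigma)\,\mathrm d\sigma$ for a Carathéodory function $q$ that is non-decreasing in $\sigma$ and satisfies $0\le q\le\bar q$. We abbreviate $A_hy=Ay+h(y)$. The next lemma is classical.

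**Lemma 1** *Let $h$ be admissible and $y,z\in V$.*

*(i) If $A_hy\le A_hz$, then $y\le z$.*

*(ii) If $y,z\ge0$ and $\theta\ge1$, then $A_h(y+z)\ge A_hy+A_hz$ and $A_h(\theta y)\ge\theta A_hy$.*

*(iii) If $A_hy\ge0$ and $A_hz\ge0$, then $A_h\min\{y,z\}\ge0$.*

*Proof* For (i), test with $(y-z)^+$ and use coercivity. Part (ii) holds because $h$ is convex with $h(0)=0$.

For (iii), let $\varphi\in V$ be bounded and non-negative, and put $\vartheta=\min\{(y-z)^+/\delta,1\}$. Test the inequality for $z$ with $\vartheta\varphi$, the one for $y$ with $(1-\vartheta)\varphi$, and add. The terms containing $\nabla\vartheta$ sum to $\int\varphi\,\mathbf a\nabla(z-y)\cdot\nabla\vartheta\,\mathrm dx\le0$. So the remaining terms have a non-negative sum, which tends to $\langle A_h\min\{y,z\},\varphi\rangle$ as $\delta\searrow0$. □

For bounded $\psi\ge0$, the equation $A_hy=\psi$ has a unique solution, since $A_h$ is strongly monotone and Lipschitz continuous. By (i), it satisfies $0\le y\le A^{-1}\psi$, so it is continuous by (b).

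Suppose that the sources in $B\subseteq N$ are already switched on. The increments $y_U=S(B\cup U)-S(B)$ then satisfy

$$
A_hy_U=\psi(U)\qquad\text{for all }U\subseteq N\setminus B \tag{1}
$$

with a single admissible $h$. Indeed, let $q(x,\sigma)$ be the value of $g'(x,\cdot)$ at the projection of $S(B)(x)+\sigma$ onto $[S(B)(x),S(N)(x)]$. Lemma 1 gives $y_{U\cup U'}\le y_U+y_{U'}$. As $B$ is arbitrary, this is the pointwise submodularity of [4, Thm. 5].

For the planarity argument we need one more hypothesis.

**Assumption 1** *There are a constant $H\ge1$ and nonempty path-connected sets $P_i\subseteq\overline\Omega$, with $\psi_i=0$ outside $P_i$, such that the following holds. Whenever $w_i=(A+q_i)^{-1}\psi_i$ with measurable potentials $0\le q_i\le\bar q$, we have $w_i>0$ on $P_i$ and*

$$
\sup_{P_i}\frac{w_j}{w_i}\le H\inf_{P_i}\frac{w_j}{w_i}\qquad\text{for all } i,j\in N .
$$

This can be verified from local data. We write $\theta D$ for the ball concentric with $D$ and $\theta$ times as large.

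**Proposition 1** *Let each $\psi_i\ne0$ vanish outside a closed ball $D_i$ of radius $\rho_i$ with $8D_i\subset\Omega$. Suppose that there are numbers $\Lambda\ge1$ and $\alpha_i>0$ such that*

1. *$\rho_i^d\|\psi_i\|_\infty\le\Lambda\int\psi_i\,\mathrm dx$,*
2. *on $8D_i$, we have $\xi^\top\mathbf a\xi\ge\alpha_i|\xi|^2$ and $|\mathbf a|+\rho_i|\beta|+\rho_i^2(|a_0|+\bar q)\le\Lambda\alpha_i$,*
3. *$\rho_j\le\Lambda\rho_i$ whenever $2D_i\cap2D_j\neq\emptyset$.*

*Then Assumption 1 holds with $P_i=D_i$ and with $H$ depending only on $\Lambda$ and $d$.*

*Proof* In this proof, $C$ depends on $\Lambda$ and $d$. It suffices to show $\inf_{D_i}w_i>0$ and $\sup_{D_i}w_j\le C\inf_{D_i}w_j$ for all $i,j$. The local maximum principle and the weak Harnack inequality [13, Thms. 8.17 and 8.18] give

$$
\sup_{D_i}w_j\le C\Big(\inf_{D_i}w_j+\alpha_i^{-1}\rho_i^2\|\psi_j\|_{L^\infty(2D_i)}\Big).
$$

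We may therefore assume that $D_j$ meets $2D_i$. Then $\rho_i,\alpha_i$ are comparable to $\rho_j,\alpha_j$, and it remains to prove $\inf_{D_i}w_j\ge\theta/C$ for $\theta=\alpha_j^{-1}\rho_j^2\|\psi_j\|_\infty$.

Let $\zeta$ be a standard cutoff function for $D_j\subset2D_j$. Test the equation for $w_j$ with $\zeta^2/(w_j+\delta)$, apply Young's inequality, and let $\delta\searrow0$. This yields $\int\psi_j/w_j\,\mathrm dx\le C\alpha_j\rho_j^{d-2}$. By condition 1, the set $\{w_j\ge\theta/C\}\cap D_j$ thus carries half of the mass of $\psi_j$ and has measure at least $\rho_j^d/(2\Lambda)$. The weak Harnack inequality now gives $w_j\ge\theta/C$ on $2D_j$. Since $|2D_i\cap2D_j|\ge\rho_i^d/C$, a second application gives $w_j\ge\theta/C$ on $D_i$. □

*Example 1* The planar heating problem of [4] has the form

$$
-\Delta y=\psi(U)\ \text{ in }\Omega,\qquad \partial_ny+\varsigma y^3=\varsigma y_0^3\ \text{ on }\partial\Omega ,
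$$

with constants $\varsigma,y_0>0$. All states satisfy $y\ge y_0$. Move the boundary term $3\varsigma y_0^2y$ into $A$ and extend the remaining nonlinearity by a constant below $y_0$. The equation then fits our setting, with $\bar q=0$ in $\Omega$.

Let the $\psi_i$ be positive multiples of indicator functions of congruent squares, each at least six side lengths away from $\partial\Omega$. By Proposition 1, $H$ is an absolute constant. It does not depend on the shape of the workpiece, on $\varsigma$, or on the number and power of the sources.

*Remark 1* Some localization is indispensable. Take $A=-\Delta+\mu^2$, $g=0$, and continuous form functions. At interior points, $\mu^2S(\{i\})\to\psi_i$ as $\mu\to\infty$. If the $\psi_i$ are unrestricted, every set cover instance can thus be realized in the plane.

## 3 Pointwise shares

Fix disjoint sets $B,Z\subseteq N$, and let $h$, $q$, and $y_U$ be as in (1). We want to split $y_Z$ into non-negative shares $m_i$, $i\in Z$. For any such functions, define

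$$
\Phi_U(x,s)=\sum_{j\in U}\min\{m_j(x),s\},\qquad U\subseteq Z .
$$

The idea is to divide the absorption $h(y_Z)$ among the sources by the serial cost sharing rule of Moulin and Shenker [18]. Under this rule, a share is charged as if no other share were larger than itself.

**Theorem 1** *There are an admissible $\tilde h$ and non-negative functions $m_i\in V\cap C(\overline\Omega)$ with $A_{\tilde h}m_i=\psi_i$ for $i\in Z$, such that*

$$
m(U)(x)\ \le\ y_U(x)\ \le\ \Phi_Z\big(x,\,m(U)(x)\big) \tag{2}
$$

*for all $U\subseteq Z$ and all $x\in\overline\Omega$.*

*Proof* Let $\mathcal K=\{m\in L^2(\nu)^Z:0\le m_i\le A^{-1}\psi_i\}$. For $m\in\mathcal K$, the function

$$
h_m(x,s)=\int_0^sq\big(x,\Phi_Z(x,\sigma)\big)\,\mathrm d\sigma
$$

is admissible. Let $\hat m_i$ solve $A_{h_m}\hat m_i=\psi_i$. The map $m\mapsto\hat m$ sends $\mathcal K$ into itself. Its range is bounded in $V^Z$ and hence relatively compact in $L^2(\nu)^Z$. If $m^l\to m$ in $\mathcal K$, then strong monotonicity gives

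$$
\alpha\|\hat m_i^l-\hat m_i\|_V\le\|h_{m^l}(\hat m_i)-h_m(\hat m_i)\|_{V^*},
$$

and the right hand side tends to zero by dominated convergence. Schauder's theorem thus yields a fixed point $m$. We set $\tilde h=h_m$.

We now suppress $x$. For almost every $\sigma>0$, the derivative $\Phi_U'(\sigma)$ is the number of $j\in U$ with $m_j>\sigma$. For $s\ge0$, we obtain

$$
\sum_{j\in U}\tilde h(\min\{m_j,s\})=\int_0^s\Phi_U'\,q(\Phi_Z)\,\mathrm d\sigma\ \ge\ \int_0^s\Phi_U'\,q(\Phi_U)\,\mathrm d\sigma=h(\Phi_U(s)), \tag{3}
$$

with equality for $U=Z$. For large $s$, this reads $\sum_{j\in U}\tilde h(m_j)\ge h(m(U))$. Hence $A_hm(U)\le\psi(U)$, and Lemma 1(i) gives the lower bound in (2).

For the upper bound, put $z_j=\min\{m_j,m(U)\}$ for $j\in Z$. If $j\in U$, then $z_j=m_j$ and $A_{\tilde h}z_j=\psi_j$. If $j\notin U$, then $A_{\tilde h}z_j\ge0$ by Lemma 1(ii) and (iii). By the equality case of (3), the function $z=\sum_{j\in Z}z_j=\Phi_Z(m(U))$ satisfies

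$$
A_hz=\sum_{j\in Z}A_{\tilde h}z_j\ge\psi(U).
$$

Thus $y_U\le z$. □

For a single point $x$, numbers satisfying (2) are provided by Fujishige's lexicographically optimal base [12]. What matters here is that the shares solve one common equation, so that the maximum principle links different points.

**Corollary 1** *Let $0<\tau\le y_Z(x)$, and let $s>0$ be minimal with $\Phi_Z(x,s)=\tau$. Then every $U\subseteq Z$ with $y_U(x)\ge\tau$ satisfies $\Phi_U(x,s)\ge s$.*

*Proof* The number $s$ exists by (2) with $U=Z$. By (2) and minimality, $m(U)(x)\ge s$. Truncating the summands at $s$ preserves this inequality. □

## 4 Planarity

In Sections 4–6, we assume that $d=2$ and that Assumption 1 holds. Let $m_i$, $i\in Z$, be the shares of Theorem 1. For $I\subseteq Z$, let $G_I$ be the simple graph on $I$ in which $i$ and $j$ are adjacent if

$$
\min\{m_i(x),m_j(x)\}>H\,m(I\setminus\{i,j\})(x)\quad\text{for some }x\in\overline\Omega . \tag{4}
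$$

We use the following case of the Hanani–Tutte theorem [20]: a graph is planar if it has a drawing in which edges without a common end vertex do not cross.

**Theorem 2** *For every $I\subseteq Z$, the graph $G_I$ is planar.*

*Proof* Let $\{i,j\}$ be an edge, let $x$ satisfy (4), and put $z=m(I\setminus\{i,j\})$. Lemma 1(ii) gives $A_{\tilde h}(Hz)\ge0$. Set $w=m_i-Hz$, and let $O$ be the component of $\{w>0\}\subseteq\overline\Omega$ containing $x$. Since $\overline\Omega$ is locally path-connected, $O$ is relatively open and path-connected.

We first show that $O$ meets $P_i$. For $\delta>0$, the compact sets $\{w\ge\delta\}\cap O$ and $\{w\ge\delta\}\setminus O$ are separated by a smooth cutoff function. Hence $(w-\delta)^+\chi_O\in V$, and in the limit $\varphi=w\chi_O\in V$, with $\nabla\varphi=\chi_O\nabla w$. Since $\tilde h(m_i)\ge\tilde h(Hz)$ on $O$,

$$
0<\alpha\|\varphi\|_V^2\le\langle A\varphi,\varphi\rangle=\langle Aw,\varphi\rangle\le\int\psi_i\,\varphi\,\mathrm d\nu .
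$$

So $O$ contains a point of $P_i$, and at this point $z/m_i<1/H$.

Each share solves $(A+q_l)m_l=\psi_l$ with $q_l=\tilde h(m_l)/m_l\in[0,\bar q]$, where $0/0=0$. Assumption 1 therefore yields $z/m_i<1$ on all of $P_i$. Thus $O\cup P_i$ is a path-connected subset of $\{m_i>z\}$ containing $x$. The same argument applies to $j$.

Fix a point $x_l\in P_l$ for every $l\in I$. We have shown that, for every edge $\{i,j\}$, there is a path from $x_i$ to $x_j$ inside

$$
\Omega_{ij}=\big\{\max\{m_i,m_j\}>m(I\setminus\{i,j\})\big\}.
$$

If $i,j,i',j'$ are distinct, then $\Omega_{ij}$ and $\Omega_{i'j'}$ are disjoint, since a common point would satisfy

$$
\max\{m_i,m_j\}>\max\{m_{i'},m_{j'}\}>\max\{m_i,m_j\}.
$$

Hence the paths of edges without a common end vertex have positive distance. A sufficiently small perturbation gives a polygonal drawing in general position in which such edges do not cross. □

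## 5 Repairing a random subset

A random half $R$ of $Z$ will not carry a fair part of the shares at every point. We now show that planarity allows all failures to be repaired by a very sparse set.

A *pattern* on a finite set $W$ labels some of its elements by $0$ or $1$ and leaves the others unlabeled. A family of patterns *shatters* $J\subseteq W$ if every map $J\to\{0,1\}$ is the restriction of one of them. The next lemma is due to Alon, Hanneke, Holzman, and Moran [1]. We include their short argument.

**Lemma 2** *Suppose that a family of patterns on $W$ shatters no set of size five. Then there is a family $\mathcal E$ of at most $(|W|+1)^{4\log_2(|W|+1)}$ subsets of $W$ such that, for each pattern, some $E\in\mathcal E$ contains all elements labeled $1$ and none labeled $0$.*

*Proof* Let $\operatorname{sh}(\mathcal P)$ be the number of sets shattered by a family $\mathcal P$. For $j\in W$, let $\mathcal P_0$ and $\mathcal P_1$ be the subfamilies labeling $j$ by $0$ and $1$. Neither shatters a set containing $j$, and if both shatter $J$, then $\mathcal P$ shatters $J\cup\{j\}$. Hence $\operatorname{sh}(\mathcal P_0)+\operatorname{sh}(\mathcal P_1)\le\operatorname{sh}(\mathcal P)$.

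Given a pattern, scan $W$ in a fixed order, starting with the full family. At each element, guess the label whose subfamily shatters more sets, with ties resolved in favor of $1$. If the pattern has the opposite label, correct the guess and pass to the subfamily with that label. Each correction at least halves $\operatorname{sh}$, which starts at no more than $(|W|+1)^4$ and remains positive. The resulting total labeling extends the pattern and is determined by the at most $4\log_2(|W|+1)$ corrected elements. □

The following proof combines this lemma with the counting technique of Clarkson and Shor [9] and an elimination order as in quasi-uniform sampling [7,22].

**Proposition 2** *There is an absolute constant $C_0$ such that, for every integer $k\ge C_0\log^2(2H)$, one can assign to each $R\subseteq Z$ a set $F=F(R)\subseteq Z$ with the following properties.*

*(i) If $R$ is a uniformly random subset of $Z$, then $\mathbb P(i\in F)\le e^{-k/10}$ for all $i\in Z$.*

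*(ii) For all $R$, all $x\in\overline\Omega$, and all $s>0$ with $\Phi_Z(x,s)\ge k^2s$,*

$$
m(F)(x)+12H\,m(R)(x)\ge\Big(1-\frac2k\Big)\Phi_Z(x,s).
$$

*Proof* We may assume $k\ge34$. For $I\subseteq Z$ and $\sigma>0$, write $I(x,\sigma)=\{j\in I:m_j(x)\ge\sigma\}$. We call $(x,\sigma)$ an *$\ell$-level* of $I$ if

$$
|I(x,\sigma)|=\ell\ge k\qquad\text{and}\qquad\Phi_I(x,\sigma)\le\ell^2\sigma .
$$

We call $i\in I$ *exposed in $I$* if, for some $\ell$, there is an $\ell$-level $(x,\sigma)$ with

$$
i\in I(x,\sigma)\qquad\text{and}\qquad\big|R\cap I\big(x,\tfrac{\sigma}{3H}\big)\big|<\tfrac\ell4 .
$$

We claim that every nonempty $I$ contains an element that is exposed with probability at most $e^{-k/10}$.

Let $G^\ell$ be the graph on $I$ joining $i$ and $j$ if both lie in $I(x,\sigma)$ for some $\ell$-level $(x,\sigma)$. Let $J$ contain each element of $I$ independently with probability $\theta=1/(4H\ell^2)$. Consider an edge $\{i,j\}$ of $G^\ell$ and a corresponding level. By Markov's inequality, $\Phi_{J\setminus\{i,j\}}(x,\sigma)<\sigma/H$ with probability at least $3/4$. In that case no summand is truncated, so $H\,m(J\setminus\{i,j\})(x)<\sigma$. Hence $\{i,j\}$ is an edge of $G_J$ with probability at least $3\theta^2/4$.

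By Theorem 2, $G_J$ has at most $3|J|$ edges. Taking expectations, we find that $G^\ell$ has at most $4|I|/\theta=16H\ell^2|I|$ edges. So at most $32|I|/\ell^2$ vertices have degree $H\ell^4$ or more in $G^\ell$. Since $\sum_{\ell\ge34}32/\ell^2<1$, some $i\in I$ has degree less than $H\ell^4$ in every $G^\ell$.

Fix this $i$ and some $\ell\geq k$. Let $W$ consist of $i$ and its neighbors in $G^\ell$. Each pair $(x,\sigma)$ defines a pattern on $W$, labeling $j$ by $1$ if $m_j(x)\ge\sigma$ and by $0$ if $m_j(x)<\sigma/(3H)$. If a set $J$ of size five were shattered, then $G_J$ would be the complete graph $K_5$, contradicting Theorem 2. Let $\mathcal E$ be given by Lemma 2.

If an $\ell$-level $(x,\sigma)$ exposes $i$, then $I(x,\sigma)\subseteq W$. Consequently, some $E\in\mathcal E$ satisfies $|E|\ge\ell$ and $|R\cap E|<|E|/4$. For fixed $E$, this has probability at most $e^{-\ell/8}$ by Hoeffding's inequality. Thus $i$ is exposed with probability at most

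$$
\sum_{\ell\ge k}\exp\big(C\log^2(H\ell)-\ell/8\big)\le e^{-k/10},
$$

provided $C_0$ is large enough. This proves the claim.

Starting from $I_1=Z$, choose $i_l\in I_l$ as in the claim and set $I_{l+1}=I_l\setminus\{i_l\}$. This order does not depend on $R$. Let $F$ consist of those $i_l$ that are exposed in $I_l$. Then (i) holds.

For (ii), put $U=Z\setminus F$ and $\tau=\Phi_Z(x,s)$. We show

$$
|U(x,\sigma)|\le\sqrt{\tau/\sigma}+4\,\big|R\big(x,\tfrac{\sigma}{3H}\big)\big|\qquad\text{for }0<\sigma\le s. \tag{5}
$$

If $U(x,\sigma)$ is nonempty, let $i_l$ be its first element in our order. Then $|U(x,\sigma)|\le\ell:=|I_l(x,\sigma)|$. If $(x,\sigma)$ is not an $\ell$-level of $I_l$, then $\ell<k\le\sqrt{\tau/\sigma}$ or $\ell^2\sigma<\Phi_{I_l}(x,\sigma)\le\tau$. If it is an $\ell$-level, then $\ell\le4|R(x,\sigma/(3H))|$, because $i_l$ is not exposed. This proves (5).

Integrating (5) over $(0,s)$ yields

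$$
\Phi_U(x,s)\le2\sqrt{\tau s}+12H\,m(R)(x)\le\frac{2\tau}k+12H\,m(R)(x).
$$

Since $\tau\le m(F)(x)+\Phi_U(x,s)$, part (ii) follows. □

## 6 Approximation Algorithm

As in the algorithm of [4], the PDE solver is a subroutine. Each of the following counts as one *step*:

- computing $S(U)$ for one set $U$;
- an elementary operation on real numbers, or the same operation applied pointwise to functions on $X$;
- finding a point of $X$ where such a function is negative, or deciding that there is none;
- drawing a random number.

For finite $X$, every step other than a PDE solve takes $O(|X|)$ operations. The shares and the repair sets occur only in the analysis and are never computed.

### 6.1 Cutting planes

A *target* is a function $t\le S(N)$ on $X$. For $T\subseteq N$, its *deficit* is $r_T=(t-S(T))^+$. Given a set $B$ of sources already switched on, we use Wolsey's inequalities [23]

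$$
\sum_{i\in N}\min\Big\{1,\frac{S(T\cup\{i\})(x)-S(T)(x)}{r_T(x)}\Big\}\,u_i\ge1\qquad\text{for } T\supseteq B,\ x\in X,\ r_T(x)>0. \tag{6}
$$

By submodularity, the inequalities belonging to $x$ hold for $u=\chi_U$ whenever $S(B\cup U)(x)\ge t(x)$.

Let $\lambda(B,t)$ be the minimum of $c^\top u$ over all $u\ge0$ satisfying (6). In particular, $\lambda^*=\lambda(\emptyset,y_{\min})$ is a lower bound for the optimal value of (COCP). The value $\lambda(B,t)$ does not increase if $B$ grows or $t$ decreases. It is zero if $r_B\equiv0$, and lies in $[1,c(N)]$ otherwise. Since the coefficients in (6) are non-negative, considering $u=2\,\mathbb E\chi_F$ shows that every random set $F$ satisfies

$$
\mathbb P\big(S(B\cup F)(x)\ge t(x)\big)\ge\tfrac12\ \text{ for each }x\in X\quad\Longrightarrow\quad\lambda(B,t)\le2\,\mathbb E\,c(F). \tag{7}
$$

We do not need exact separation for (6). The next lemma uses the round-or-cut principle [6] and the exponential clocks of [5] instead.

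**Lemma 3** *Let $B$, a target $t$, an integer $K\ge1$, and $\eta,\delta\in(0,\frac12]$ be given, and put $L=\ln(20/\eta)$. In a number of steps polynomial in $n$, $\log c(N)$, and $\log(1/\delta)$, a randomized procedure computes $B'\supseteq B$ and $p\in[0,1/K]^N$, with $p=0$ on $B'$, such that*

$$
c(B'\setminus B)+K\,c^\top p\le6KL\,\lambda(B,t). \tag{8}
$$

*With probability at least $1-\delta$, the output is* correct *in the following sense: if $Q$ contains each $i$ independently with probability $p_i$, then*

$$
\mathbb P\big(r_{B'\cup Q}(x)\le\eta\,r_{B'}(x)\big)\ge\tfrac9{10}\qquad\text{for each }x\in X. \tag{9}
$$

*Proof* If $r_B\equiv0$, return $B'=B$ and $p=0$. Otherwise, try the budgets $\gamma=1,2,4,\dots$ in turn. For each budget, maintain a point $w$ of the simplex $\{w\ge0:\sum_iw_i\le1\}$, starting with $w=0$. Define $u_i=2\gamma w_i/c_i$ and

$$
B'=B\cup\{i:c_i\le\gamma/n\}\cup\{i:KLu_i>1\},\qquad p_i=1-e^{-Lu_i}\quad(i\notin B').
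$$

Then $p_i\le1/K$, and the left hand side of (8) is at most $\gamma+KL\,c^\top u\le3KL\gamma$.

We test $u$ by simulating a process $T_\theta$, $0\le\theta\le L$. It starts at $B'$, and each $i\notin B'$ enters after an independent exponential time of rate $u_i$. Thus $T_L$ is distributed as $B'\cup Q$. For each of the at most $n+1$ visited sets $T$, we check (6) on all of $X$. If $M$ independent simulations find no violated inequality, we return $B'$ and $p$.

Otherwise we have an inequality $a^\top u\ge1$ from (6) that is violated. Put $\tilde a_i=\gamma a_i/c_i$. Then $\tilde a^\top w<1/2$, and $|\tilde a|^2\le n^3$ because $a$ vanishes on $B'$. We replace $w$ by the Euclidean projection of $w+\tilde a/(2n^3)$ onto the simplex and test again. After $4n^3$ such updates, we move to the next budget.

Suppose $\gamma\ge\lambda(B,t)$, and let $u^*$ attain $\lambda(B,t)$. The point with entries $w_i^*=c_iu_i^*/\gamma$ lies in the simplex and satisfies $\tilde a^\top w^*\ge1$. Each update therefore decreases $|w-w^*|^2$ by more than $1/(4n^3)$. This quantity is initially at most one, so fewer than $4n^3$ updates occur. Hence the procedure stops with $\gamma\le2\lambda(B,t)$, which proves (8).

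Call a tested vector unreliable if one simulation finds a violation with probability more than $1/20$. Such a vector is accepted with probability at most $e^{-M/20}$. There are at most $4n^3(2+\log_2c(N))$ tests, so a polynomial $M$ ensures that an unreliable vector is accepted with probability at most $\delta$.

For any other accepted vector, let $\mathcal A_\theta$ be the event that no violation is met up to time $\theta$, and fix $x$. If $T$ yields no violation, then (6) states that $\sum_iu_i(r_T-r_{T\cup\{i\}})(x)\ge r_T(x)$. Hence $\phi(\theta)=\mathbb E[r_{T_\theta}(x)\chi_{\mathcal A_\theta}]$ satisfies $\phi'\le-\phi$, so that $\phi(L)\le\eta\,r_{B'}(x)/20$. Markov's inequality and $\mathbb P(\mathcal A_L)\ge19/20$ give (9). □

### 6.2 Rounding

Let $k_*=\lceil C_0\log^2(2H)\rceil$. After enlarging $C_0$, we may assume $k_*\ge34$ and

$$
24k^2\ln(20k)\,e^{-k/10}\le\tfrac14\qquad\text{for all }k\ge k_*. \tag{10}
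$$

The following algorithm buys random sets of sources. After each purchase, it lowers the target slightly everywhere, and further wherever the state has increased.

> **Rounding Algorithm for $(B,t)$**
>
> 1. Set $j:=1$.
> 2. If $S(B)\ge t$ on $X$, return $B$.
> 3. Set $k:=k_*j^2$. Compute $B'$ and $p$ by Lemma 3, with $K=4k^2$ and $\eta=1/k$.
> 4. Draw a set $R$ containing each $i$ independently with probability $2k^2p_i$.
> 5. Set
> $$B^+:=B'\cup R,\qquad t^+:=t-\tfrac3k\,r_{B'}-13H\big(S(B^+)-S(B')\big).$$
> 6. Replace $(B,t,j)$ by $(B^+,t^+,j+1)$ and go to Step 2.

The key fact is that each iteration halves the value of the relaxation. We prove it by adding a second, fictitious sample, in the spirit of [21].

**Lemma 4** *For every correct output of Step 3, we have $\mathbb E\,\lambda(B^+,t^+)\le\frac12\lambda(B,t)$.*

*Proof* Independently for each source $i$, assign at most one label from $\{1,\dots,4k^2\}$, each label having probability $p_i$. Let $Q_l$ be the set of sources with label $l$, and let $Z$ be the union of these disjoint sets. We may realize $R$ as the union of the $Q_l$ with $l>2k^2$. Given $Z$, the set $R$ is then a uniformly random subset of $Z$.

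For each possible $Z$, fix shares as in Theorem 1 with base set $B'$, and let $F=F(R)$ be given by Proposition 2. By (8) and (10),

$$
\mathbb E\,c(F)\le e^{-k/10}\,\mathbb E\,c(Z)=e^{-k/10}K\,c^\top p\le\tfrac14\lambda(B,t).
$$

In view of (7), it suffices to prove for every fixed $R$ and $x\in X$ that $S(B'\cup F)(x)\ge t^+(x)$ with conditional probability at least $1/2$.

Write $f(U)=S(B'\cup U)(x)-S(B')(x)$ and $r=r_{B'}(x)$. If $r=0$, there is nothing to show. Otherwise the required inequality is

$$
f(F)\ge\Big(1-\frac3k\Big)r-13H\,f(R). \tag{11}
$$

Put $\tau=(1-1/k)\,r-f(R)$. We may assume $\tau>0$, since otherwise the right hand side of (11) is negative.

Let $l\le2k^2$. Given $R$, each $i\notin R$ belongs to $Q_l$ independently with probability $p_i/(1-2k^2p_i)\ge p_i$. By (9) and monotonicity, $f(R\cup Q_l)\ge(1-1/k)\,r$ with probability at least $9/10$. In that case $f(Q_l)\ge\tau$ by submodularity. By Markov's inequality, with probability at least $4/5$ this happens for at least $k^2$ of the $2k^2$ indices.

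On this event, let $s$ be minimal with $\Phi_Z(x,s)=\tau$. Corollary 1 gives $\Phi_{Q_l}(x,s)\ge s$ for $k^2$ disjoint sets $Q_l$, so $\Phi_Z(x,s)\ge k^2s$. Proposition 2(ii) and the lower bound in (2) now imply

$$
f(F)+12H\,f(R)\ge\Big(1-\frac2k\Big)\tau\ge\Big(1-\frac3k\Big)r-f(R).
$$

This yields (11). □

For the analysis, we regard a run as ended once a call of Lemma 3 is incorrect. From then on, it incurs no cost and all values of $\lambda$ count as zero.

**Proposition 3** *Let $B$, a target $t$, and $\varepsilon\in(0,1)$ be given. Apply the rounding algorithm $\lceil28H\ln(1/\varepsilon)\rceil$ times, always with the original target $t$ and the set returned last. The expected added cost is at most $CH^2\log(2/\varepsilon)\,\lambda(B,t)$, and the expected number of calls of Lemma 3 is at most $CH\log(2/\varepsilon)\log(2c(N))$. If all calls are correct, the final set $U$ satisfies $r_U\le\varepsilon\,r_B$ on $X$.*

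*Proof* Consider one application, started at $(B,t)$. Let $\lambda_j$ be the value of the relaxation at the start of iteration $j$, and put $k_j=k_*j^2$. Lemma 4 gives $\mathbb E\lambda_j\le2^{1-j}\lambda(B,t)$. Step 3 is reached only if $\lambda_j\ge1$, so the expected number of calls is at most $C\log(2c(N))$. By (8), the expected added cost is at most

$$
\sum_{j\ge1}24k_j^2\ln(20k_j)\,2^{1-j}\lambda(B,t)\le Ck_*^3\,\lambda(B,t)\le CH\,\lambda(B,t).
$$

Let $\hat B$ be the returned set. All deficits occurring in Step 5 are at most the initial deficit $r_B$, and $\sum_j3/k_j\le1/2$. Summing the changes of the target and using the stopping criterion, we get

$$
S(\hat B)\ge t-\tfrac12r_B-13H\big(S(\hat B)-S(B)\big)\quad\text{on }X.
$$

Wherever $r_B>0$, we have $t=S(B)+r_B$, and thus $S(\hat B)-S(B)\ge r_B/(28H)$. So each application multiplies the deficit with respect to $t$ by at most $1-1/(28H)$, at every point of $X$. Since $\lambda(B,t)$ does not increase as $B$ grows, the result follows. □

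### 6.3 Approximation guarantees

For exact feasibility, we use a number $\kappa\ge1$ such that

$$
S(\{i\})-S(\emptyset)\le\kappa\,\big(S(N)-S(N\setminus\{i\})\big)\quad\text{on }X,\ \text{for all }i\in N. \tag{12}
$$

Equivalently, the total curvature [10] of each function $S(\cdot)(x)$ is at most $1-1/\kappa$. Condition (12) can be checked with $2n+2$ PDE solves. For a linear PDE, it holds with $\kappa=1$.

**Theorem 3** *Let $d=2$, and let the standing assumptions and Assumption 1 hold, with $H$ known. There are an absolute constant $C$ and randomized algorithms that achieve the following with probability at least $1/2$.*

*(i) Given $\varepsilon\in(0,1)$, the first algorithm returns a set $U$ with*

$$
S(U)\ge y_{\min}-\varepsilon\big(y_{\min}-S(\emptyset)\big)^+\ \text{ on }X,\qquad c(U)\le CH^2\log(2/\varepsilon)\,\lambda^*.
$$

*(ii) Given a finite $\kappa$ satisfying (12), the second algorithm returns a set $U$ with*

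$$
S(U)\ge y_{\min}\ \text{ on }X,\qquad c(U)\le CH^2\log(2\kappa)\,\lambda^*.
$$

*The number of steps is polynomial in $n$, $\log c(N)$, $H$, and $\log(2/\varepsilon)$ or $\log(2\kappa)$, respectively.*

*Proof* We first bound the expected cost. For (i), apply Proposition 3 to $(\emptyset,y_{\min})$.

For (ii), we show that a slightly higher target is still affordable. Call Lemma 3 for $(\emptyset,y_{\min})$ with $K=3$ and $\eta=1/(2\kappa)$. Let $B'$ and $p$ be a correct output, and define

$$
r=(y_{\min}-S(B'))^+,\qquad t^*=y_{\min}+\frac r{2\kappa}.
$$

For disjoint sets $T$ and $Q$, submodularity and (12) give

$$
S(T\cup Q)-S(T)\ge\sum_{i\in Q}\big(S(N)-S(N\setminus\{i\})\big)\ge\frac1\kappa\big(S(B'\cup Q)-S(B')\big)\quad\text{on }X. \tag{13}
$$

Since $p\le1/3$, there are disjoint random sets $Q_1,Q_2,Q_3$, each distributed as $Q$ in Lemma 3. At any fixed $x\in X$, with probability at least $7/10$, all three satisfy $S(B'\cup Q_l)-S(B')\ge(1-\eta)r\ge r/2$. Then (13) yields

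$$
S(B'\cup Q_1\cup Q_2\cup Q_3)-S(B')\ge(1-\eta)r+\frac r\kappa=r+\frac r{2\kappa}\quad\text{at }x.
$$

Hence $t^*\le S(N)$, so $t^*$ is a target. By (7), we have $\lambda(B',t^*)\le6\,c^\top p$, and (8) gives

$$
c(B')+\lambda(B',t^*)\le C\log(2\kappa)\,\lambda^* .
$$

Now apply Proposition 3 to $(B',y_{\min})$ with $\varepsilon=1/(2\kappa)$. The resulting set $B''$ satisfies $(t^*-S(B''))^+\le r/\kappa$. Then apply it to $(B'',t^*)$ with $\varepsilon=1/2$. The final set satisfies $S(U)\ge t^*-r/(2\kappa)=y_{\min}$ on $X$. Each of the two applications has expected cost at most $CH^2\log(2\kappa)\lambda^*$.

In both algorithms, use $\delta=1/(20l^2)$ in the $l$-th call of Lemma 3. The probability of any incorrect call is then less than $1/10$. By Markov's inequality, the cost and the number of calls each exceed five times the bound on their expectation with probability at most $1/5$. We stop the algorithm after the corresponding number of steps, which leaves a success probability of at least $1/2$. □

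*Remark 2* The proof also applies to monotone discretizations. Let $A$ be a nonsingular M-matrix whose underlying undirected graph is planar, let $g$ act nodewise, and let each $\psi_i$ be a positive multiple of a unit vector. Lemma 1 follows from the sign pattern of $A$ and the inverse positivity of $A$ plus a non-negative diagonal matrix.

In Theorem 2, components and paths are taken in the graph of $A$. If $O$ did not contain the node of source $i$, we would have $A_{OO}w_O\le(Aw)_O\le0$. This is impossible, since $A_{OO}$ is a nonsingular M-matrix and $w_O>0$. Each $P_i$ is a single node, so Theorem 3 holds with $H=1$, uniformly over all such meshes and coefficients.

## 7 Three space dimensions

Theorem 3 fails for $d=3$, even for the Poisson equation with identical sources. Consider a set cover instance with sets $\Sigma_1,\dots,\Sigma_n$ whose union is $\{1,\dots,M\}$. After adding one element common to all sets, we may assume that its bipartite incidence graph is connected.

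**Theorem 4** *From such an instance, one can construct in polynomial time an instance of* (COCP) *on a polyhedral Lipschitz domain in $\mathbb R^3$ with $A=-\Delta$, $\Gamma_D=\partial\Omega$, $g=0$, unit costs, $|X|=M$, and constant $y_{\min}>0$, such that:*

*(i) Assumption 1 holds with an absolute constant $H$.*

*(ii) If $U$ is a cover, then $S(U)\ge y_{\min}$ on $X$. Otherwise $S(U)(x)<y_{\min}/2$ for some $x\in X$.*

*Consequently, it is NP-hard to find a set with $S(U)\ge y_{\min}/2$ on $X$ and cost $o(\log|X|)$ times the optimum. Moreover, there are instances in which every such set costs at least $\frac n4\lambda^*$.*

*Proof* Represent the set $\Sigma_i$ and the element $l$ by the bars

$$
(2i,2i+1)\times(0,2M+2)\times(0,1)\qquad\text{and}\qquad(0,2n+2)\times(2l,2l+1)\times(9,10).
$$

If $l\in\Sigma_i$, join the two bars by a vertical column. Its cross-section is an axis-parallel square of side $\omega\le1/4$ centered at $(2i+\frac12,2l+\frac12)$. Let $\Omega$ be the resulting domain. Let $\psi_i$ be the indicator function of the ball of radius $1/20$ around $(2i+\frac12,\frac12,\frac12)$, and let $X$ consist of the points $x^l=(\frac12,2l+\frac12,\frac{19}2)$. Proposition 1 gives (i).

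Fix $i$, and put $w=S(\{i\})$ and $\mu=\sqrt2\pi/\omega$. In each column, let $\xi_1,\xi_2$ be horizontal coordinates centered on its axis.

First let $l\in\Sigma_i$. A Harnack chain along the lower bar gives $w\ge e^{-CM}$ on the square at height $1/2$ below the column. Extend the column to the heights $1/2<x_3<10$. In this prism, the maximum principle gives

$$
w\ge e^{-CM}\cos\frac{\pi\xi_1}\omega\,\cos\frac{\pi\xi_2}\omega\;\frac{\sinh(\mu(10-x_3))}{\sinh(19\mu/2)} ,
$$

since the right hand side is harmonic. Evaluate this on the axis at height $19/2$ and use a Harnack chain along the upper bar. We obtain

$$
w(x^l)\ge e^{-C(n+M)-9\mu}\qquad\text{for }l\in\Sigma_i. \tag{14}
$$

For an upper bound, suppose that $w\le\theta$ in some column. Since $\cos(5\pi/12)>1/4$, the harmonic function

$$
16\,\theta\cos\frac{5\pi\xi_1}{6\omega}\,\cos\frac{5\pi\xi_2}{6\omega}\;\frac{\cosh(5\mu(x_3-5)/6)}{\cosh(10\mu/3)}
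$$

dominates $w$ on the boundary of that column. Hence $w\le32\,e^{-10\mu/3}\theta$ on its middle cross-section.

Let $\Omega_j$ consist of the bars at distance at least $j$ from $\Sigma_i$ in the incidence graph, together with the adjacent halves of columns. For $j\ge1$, the function $w$ is harmonic in $\Omega_j$. The boundary of $\Omega_j$ inside $\Omega$ consists of middle cross-sections of columns contained in $\Omega_{j-1}$. Thus

$$
\sup_{\Omega_j}w\le32\,e^{-10\mu/3}\sup_{\Omega_{j-1}}w .
$$

Moreover, $w\le x_3(10-x_3)/2\le25/2$ in $\Omega_0=\Omega$. An element outside $\Sigma_i$ has distance at least three from $\Sigma_i$, so

$$
w(x^l)\le Ce^{-10\mu}\qquad\text{for }l\notin\Sigma_i. \tag{15}
$$

Choose $1/\omega$ as a sufficiently large fixed integer multiple of $n+M$. Then the bound in (14) exceeds $8n$ times the bound in (15). Let $y_{\min}$ be a power of two between one quarter of the former bound and that bound itself. It has polynomial encoding length, and (ii) follows by superposition.

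The hardness statement now follows from the logarithmic inapproximability of set cover [11]. For the gap, let $n\ge4$ be even. Take as elements all subsets of $N$ of size $n/2$, and let $\Sigma_i$ consist of those containing $i$. Every cover has more than $n/2$ members. On the other hand, in each inequality (6) at $x^l$, all $n/2$ sets containing $l$ have coefficient one. So $u\equiv2/n$ satisfies (6), and $\lambda^*\le2$. □

## 8 Conclusions and Future Directions

For localized sources in the plane, the maximum principle ties the pointwise constraints of (COCP) together so strongly that their number has no influence on the approximation ratio. This yields a constant ratio for linear PDEs with bounded $H$. For semilinear PDEs, the same holds with a fixed tolerance or with bounded curvature. In three dimensions, no such uniform guarantee is possible unless set cover admits one.

Our absolute constants are large, and we make no claim about the practical performance of the algorithm. Two theoretical questions remain open. We do not know whether the factor $\log(2\kappa)$ in Theorem 3(ii) can be removed. We also have not treated side constraints on the controls or upper bounds on the state, both of which the exact method of [4] allows. Our rounding only ever switches sources on, so these extensions will need further ideas.
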